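\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\tx}{\tilde x}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A semi-local analysis of Newton's method for cone inclusion problems under one-sided affine invariant conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cone inclusion $F(x)\in C$, the curvature of $F$ can point out of the cone or into it. The known Kantorovich-type theorems bound both kinds by a single constant. We use two affine invariant constants, $L_+$ for the first kind and $L_-$ for the second, and show that Newton's method is governed by their geometric mean. If the first step has length at most $b$ and
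$b\,[\sqrt{L_+(L_++L_-)}+3L_+]\le 1$, then the method converges $Q$-quadratically, even though Robinson's condition may fail along the iterates. Both terms of this criterion are asymptotically optimal as $L_-/L_+\to\infty$. We also show that $L_-$ is irrelevant to the existence of a solution in finite dimension, but not in infinite dimension. In $c_0$ the existence threshold is asymptotically the same geometric mean. In Hilbert space there are quadratic inclusions with $bL_+$ arbitrarily small and no solution.
\end{abstract}

\section{Introduction}\label{sec:int}
Let $\X$ and $\Y$ be real Banach spaces, $F$ a continuously differentiable function from an open subset of $\X$ to $\Y$, and $C\subset\Y$ a nonempty closed convex cone. We consider the problem
\begin{equation}\label{eq:inc}
\mbox{find } x \mbox{ such that } F(x)\in C .
\end{equation}
It covers equations, finite or infinite systems of equalities and inequalities, and matrix inequalities. Newton's method for \eqref{eq:inc}, started at $x_0=\tx$, is the iteration
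\begin{equation}\label{eq:newton}
x_{k+1}=x_k+d_k,\qquad d_k\in\operatorname{argmin}\{\|d\| : F(x_k)+F'(x_k)d\in C\},\qquad k=0,1,\ldots .
\end{equation}

The method is due to Robinson \cite{Rob72a}; see \cite{Dan73,Psh70} for systems of inequalities. Robinson proved a Kantorovich theorem for it, assuming that $F'$ is Lipschitz and that the convex process $T_{\tx}d=F'(\tx)d-C$ is surjective. Li and Ng \cite{LN12,LN16} gave affine invariant versions and weakened the surjectivity assumption. Ferreira \cite{Fer} proved a robust version under a general majorant condition, which was later refined by restricting the domain \cite{AJG} and extended to inexact steps \cite{FSi}. In the Lipschitz case, the hypotheses of \cite{Fer} are
\begin{equation}\label{eq:old}
\|T_{\tx}^{-1}(-F(\tx))\|\le b,\qquad \|T_{\tx}^{-1}[F'(y)-F'(x)]\|\le \ell\,\|y-x\|,\qquad 2b\ell\le1 .
\end{equation}

The first inequality in \eqref{eq:old} is one-sided: a constraint that is already satisfied costs nothing by itself. The second is not. As noted in \cite[Remark~1]{Fer}, $\|T_{\tx}^{-1}A\|=\|T_{\tx}^{-1}(-A)\|$ for linear $A$. Thus a concave inequality $g(x)\le0$, which holds wherever its linearization does, is charged as much as a convex one. Yet the residual of a Newton iterate is estimated in \cite{Fer} from only one side of the linearization error. This raises a question that, as far as we know, has not been asked: \emph{how much control of the other side is needed?}

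Let $L_+$ and $L_-$ bound the linearization error on the unfavourable and on the favourable side; see {\bf H2} and {\bf H3} below. With the best choice of these constants $\ell\ge\max\{L_+,L_-\}$, so \eqref{eq:old} requires $b\le 1/(2L_-)$. One might hope instead to dispense with $L_-$ altogether. We show that the truth lies in between.
\begin{itemize}
\item Newton's method converges quadratically if $b\,[\sqrt{L_+(L_++L_-)}+3L_+]\le1$ (Theorem~\ref{th:one}). This improves on \eqref{eq:old} once $L_-\ge\frac52L_+$, by a factor that grows like $2\sqrt{L_-/L_+}$.
\item With $\kappa=L_-/L_+$, the exact threshold for $bL_+$ is $1/(\sqrt\kappa+3+o(1))$ as $\kappa\to\infty$ (Theorem~\ref{th:opt}).
\item In finite dimension, $2bL_+\le1$ already guarantees that a solution exists. In infinite dimension no condition on $bL_+$ alone does, even for quadratic functions on $\ell^2$ (Theorem~\ref{th:solv}).
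\end{itemize}

The analyses cited above control the convex process at the iterates through a bound on $T_{\tx}^{-1}[F'(x_k)-F'(\tx)]$. This is not available here, since the process may cease to be surjective after one step (Example~\ref{ex:rob}). Our starting point is that a constraint whose gradient has changed much during a step must have become slack during that step. The quantitative form of this fact comes from comparing two Taylor bounds at a third point, as in Glaeser's inequality \cite{Gla} and in the proof of cocoercivity of convex gradients. We then propagate a Slater-type margin for the linearized problems in place of surjectivity. Feasibility conditions of this kind appear as regularity assumptions in \cite{BF95,LN07}, together with two-sided bounds on the variation of $F'$. The induction over a family of regions follows the technique of Ferreira and Svaiter \cite{FS09}.

Section~\ref{sec:not} fixes the notation. The main results are stated in Section~\ref{sec:main}, where the convergence theorems are also proved. Section~\ref{sec:special} treats special cases, Section~\ref{sec:opt} contains the proofs of optimality, and Section~\ref{sec:fr} lists what remains open.

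\subsection{Notation and auxiliary results}\label{sec:not}
We write $B[x,r]$ for the closed ball with center $x$ and radius $r$, and $t_+=\max\{t,0\}$, taken coordinatewise for vectors. Throughout, $\Omega\subseteq\X$ is open, $\tx\in\Omega$, and $F:\Omega\to\Y$ is continuously Fr\'echet differentiable. Its linearization error is
\[
E(x,y):=F(y)-F(x)-F'(x)(y-x).
\]
The function $F$ satisfies \emph{Robinson's condition} at $x$ if $F'(x)\X-C=\Y$. Assume this at $\tx$, and define
\[
p(w):=\|T_{\tx}^{-1}(-w)\|=\inf\{\|d\| : w+F'(\tx)d\in C\},\qquad w\in\Y .
\]
The function $p$ is sublinear and vanishes on $C$. By the open mapping theorem for convex processes (\cite{Rob72b}, \cite[Corollary~5C.2]{DR}), there is $M>0$ with $p(w)\le M\|w\|$ for all $w$. In general $p(w)\ne p(-w)$.

Let $C^\circ:=\{\lambda\in\Y^*:\lambda\le0 \mbox{ on } C\}$ and
\[
\Lambda:=\{\lambda\in C^\circ:\|\lambda F'(\tx)\|=1\}.
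\]
If $\lambda\in C^\circ$ and $w+F'(\tx)d\in C$, then $\lambda w\le\|\lambda F'(\tx)\|\,\|d\|$. Hence $\lambda w\le\|\lambda F'(\tx)\|\,p(w)$ for all $w$. It follows that every nonzero element of $C^\circ$ is a positive multiple of an element of $\Lambda$, and that
\begin{equation}\label{eq:dual}
\lambda w\le p(w),\qquad \|\lambda\|\le M,\qquad\qquad \lambda\in\Lambda,\quad w\in\Y .
\end{equation}
The next lemma is a standard separation argument.

\begin{lemma}\label{lem:sep}
Let $D:\X\to\Y$ be bounded and linear, $w\in\Y$, $r>0$ and $\varepsilon\ge0$. Suppose that
\[
\lambda w-r\|\lambda D\|\le-\varepsilon\qquad\mbox{for all }\lambda\in\Lambda .
\]
If $\X$ is reflexive, or if $\varepsilon>0$, then $w+Dd\in C$ for some $d\in B[0,r]$.
\end{lemma}
\begin{proof}
We must show that $w$ belongs to the convex set $S:=C-D(B[0,r])$. The support function of $S$ equals $r\|\lambda D\|$ for $\lambda\in C^\circ$ and $+\infty$ otherwise. So \eqref{eq:dual} and the separation theorem give $B[w,\varepsilon/M]\subseteq\operatorname{cl}S$.

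If $\X$ is reflexive, then $S$ is the sum of a weakly closed set and a weakly compact set, and so is closed. If $\varepsilon>0$, we use \cite[Lemma~1]{Rob76}: when a closed convex subset of $\X\times\Y$ has bounded projection on $\X$, its projection on $\Y$ has the same interior as the closure of that projection. Applied to $\{(d,w'):\|d\|\le r,\ w'+Dd\in C\}$, this gives $w\in\operatorname{int}\operatorname{cl}S=\operatorname{int}S$.
\end{proof}

\section{Semi-local analysis under one-sided conditions}\label{sec:main}
For constants $b>0$, $L_+>0$ and $L_-\ge0$, consider the following conditions.
\begin{itemize}
\item[{\bf H1)}] $B[\tx,2b]\subseteq\Omega$, Robinson's condition holds at $\tx$, and $p(F(\tx))\le b$.
\item[{\bf H2)}] $p(E(x,y))\le\frac12L_+\|y-x\|^2$ for all $x,y\in B[\tx,2b]$.
\item[{\bf H3)}] $p(-E(x,y))\le\frac12L_-\|y-x\|^2$ for all $x,y\in B[\tx,2b]$.
\end{itemize}
For a single inequality with $\|F'(\tx)\|=1$, conditions {\bf H2} and {\bf H3} say that the second derivative of $F$ along unit directions lies in $[-L_-,L_+]$. We say that Newton's method is \emph{well defined} if the set of minimizers in \eqref{eq:newton} is nonempty at every step, whichever minimizers were chosen before. If some $d_k$ is zero, then $F(x_k)\in C$ and the sequence is constant from there on; we then say that it \emph{terminates}.

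\begin{theorem}\label{th:one}
Assume {\bf H1}--{\bf H3} and
\begin{equation}\label{eq:crit1}
2bL_++b\sqrt{L_+(L_++L_-)}\;(1+bL_+)\le1 .
\end{equation}
This inequality holds, in particular, if $b\,[\sqrt{L_+(L_++L_-)}+3L_+]\le1$.
\begin{itemize}
\item[i)] If $\X$ is reflexive, then Newton's method is well defined. Each of its sequences stays in $B[\tx,2b]$ and terminates at, or converges $Q$-quadratically to, a solution of \eqref{eq:inc}.
\item[ii)] If $\X$ is any Banach space and $p(F(\tx))<b$, then \eqref{eq:inc} has a solution in $B[\tx,2b]$.
\end{itemize}
\end{theorem}

We will deduce this from a more general theorem, which gives error bounds and also covers \eqref{eq:old}. Let $L>0$ and $\mu\ge0$. We say that $F$ satisfies the \emph{three-point condition} with constants $(L,\mu)$ if
\begin{equation}\label{eq:3p}
p\big(E(x,y)+[F'(y)-F'(x)]u\big)\le\frac L2\left(\|y-x\|^2+2\|y-x\|\,\|u\|+\mu^2\|u\|^2\right)
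\end{equation}
for all $x,y,u\in\X$ with $\|x-\tx\|+2\|y-x\|\le2b$ and $\mu\|u\|\le\|y-x\|$. The argument of $p$ in \eqref{eq:3p} is the difference between the linearizations of $F$ at $y$ and at $x$, evaluated at $y+u$. Put
\[
q(h):=\frac{h}{1-h+\sqrt{(1-h)^2-\mu^2h^2}},\qquad \theta(h):=\frac{1-(1+\mu)h}{1+\mu q(h)},
\]
and define scalar sequences by $t_0=0$, $s_0=b$, $a_0=1$ and
\begin{equation}\label{eq:seq}
h_k=\frac{Ls_k}{a_k},\qquad t_{k+1}=t_k+s_k,\qquad s_{k+1}=q(h_k)s_k,\qquad a_{k+1}=\theta(h_k)a_k .
\end{equation}

\begin{theorem}\label{th:gen}
Assume {\bf H1}, the three-point condition with constants $(L,\mu)$, and
\begin{equation}\label{eq:crit}
2bL+\mu bL(1+bL)\le1 .
\end{equation}
Then the sequences \eqref{eq:seq} are well defined and $t_k$ increases to a limit $t_*\le2b$.
\begin{itemize}
\item[i)] If $\X$ is reflexive, then Newton's method is well defined, each of its sequences converges to a solution $x_*\in B[\tx,t_*]$, and for $k=0,1,\ldots$
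\begin{equation}\label{eq:est}
\|d_k\|\le s_k,\qquad \|d_{k+1}\|\le\frac{s_{k+1}}{s_k^2}\|d_k\|^2,\qquad \|x_*-x_k\|\le t_*-t_k .
\end{equation}
If moreover $\mu>0$ or $2bL<1$, then $a_*:=\lim a_k>0$, and every non-terminating sequence satisfies
\begin{equation}\label{eq:quad}
\limsup_{k\to\infty}\frac{\|x_*-x_{k+1}\|}{\|x_*-x_k\|^2}\le\frac L{2a_*}.
\end{equation}
\item[ii)] If $\X$ is any Banach space, $\mu>0$ and $p(F(\tx))<b$, then \eqref{eq:inc} has a solution in $B[\tx,2b]$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:inv}
The hypotheses do not change when $(F,C)$ is replaced by $(AF,AC)$, with $A$ an isomorphism of $\Y$. Multiplying the norm of $\X$ by $L_+$ leaves \eqref{eq:newton} unchanged and turns $(b,L_+,L_-)$ into $(bL_+,1,L_-/L_+)$. So only $bL_+$ and $\kappa:=L_-/L_+$ matter, and in the next two theorems we take $L_+=1$.
\end{remark}

Let $H(\kappa)$ be the supremum of all $b$ with the following property: for every problem on a reflexive space that satisfies {\bf H1}--{\bf H3} with constants $(b,1,\kappa)$, Newton's method is well defined and all its sequences converge to solutions.

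\begin{theorem}\label{th:opt}
\begin{itemize}
\item[i)] If $b\sqrt\kappa>1$, there is a system of two quadratic inequalities in the Euclidean plane that satisfies {\bf H1}--{\bf H3} with constants $(b,1,\kappa)$ and for which the second Newton step does not exist.
\item[ii)] We have $\sqrt\kappa\le1/H(\kappa)\le\sqrt{1+\kappa}+3$ for all $\kappa>0$, and
\[
\frac1{H(\kappa)}=\sqrt\kappa+3+o(1)\qquad\mbox{as }\kappa\to\infty .
\]
\end{itemize}
\end{theorem}

The last theorem concerns the inclusion itself, whatever method is used to solve it.

\begin{theorem}\label{th:solv}
\begin{itemize}
\item[i)] If $\dim\X<\infty$, conditions {\bf H1} and {\bf H2} hold with $L_+=1$, and $b\le1/2$, then \eqref{eq:inc} has a solution in $B[\tx,2b]$.
\item[ii)] If $b(\sqrt\kappa-1)>1$, there is a function $F:c_0\to c_0$, with $C$ the nonpositive cone, that satisfies {\bf H1}--{\bf H3} with constants $(b,1,\kappa)$ and for which \eqref{eq:inc} has no solution.
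\item[iii)] Let $m\ge2$ be even and $b=6/\sqrt{m+2}$. There are a continuous quadratic polynomial $F$ on $\X=\ell^2$ and a cone $C$ that satisfy {\bf H1}--{\bf H3} with constants $(b,1,54/b^3)$ and for which \eqref{eq:inc} has no solution.
\end{itemize}
\end{theorem}

By Theorem~\ref{th:one}~ii) and Theorem~\ref{th:solv}~ii), the threshold for existence over all Banach spaces is $1/(\sqrt\kappa+O(1))$. To leading order, then, Newton's method succeeds as far as the hypotheses guarantee a solution in every Banach space.

\subsection{The majorizing sequence}\label{sec:maj}
In this subsection and the next we assume the hypotheses of Theorem~\ref{th:gen}. Note that $h_0=bL$.

\begin{proposition}\label{pr:scalar}
For $0<h\le h_0$ we have $h\le1/2$, $\mu h<1$, and
\begin{equation}\label{eq:root}
\frac h2\left(1+2q(h)+\mu^2q(h)^2\right)=q(h),
\end{equation}
\begin{equation}\label{eq:chain}
\mu^2h^2\le1-2h,\qquad q(h)\le h\le\frac{1-(1+\mu)h}{1+\mu h}\le\theta(h).
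\end{equation}
The inequalities $\mu^2h^2\le1-2h$ and $q(h)\le h$ are strict unless $\mu=0$ and $h=1/2$. On $(0,h_0]$ the function $q(h)/h$ increases and $\theta$ decreases.
\end{proposition}
\begin{proof}
By \eqref{eq:crit}, $1-2h\ge\mu h(1+h)$. Hence $h\le1/2$, $\mu h<1$ and $1-2h\ge\mu^2h^2$, with equality only if $\mu=0$ and $h=1/2$. The last inequality reads $(1-h)^2-\mu^2h^2\ge h^2$. So the denominator of $q(h)$ is at least $1$, which gives $q(h)\le h$ with the same case of equality.

The inequality $h(1+\mu h)\le1-(1+\mu)h$ is a rearrangement of $1-2h\ge\mu h(1+h)$, and the last inequality in \eqref{eq:chain} follows from $q(h)\le h$. Equation \eqref{eq:root} holds because $q(h)$ is the smallest root of $h\mu^2q^2-2(1-h)q+h=0$. The monotonicity is clear from the formulas.
\end{proof}

\begin{corollary}\label{cor:seq}
The sequences \eqref{eq:seq} are well defined and positive, apart from $t_0=0$. They satisfy $h_{k+1}\le h_k$ and $t_k+2s_k\le2b$. If $\mu>0$ or $2bL<1$, then $\gamma:=q(h_0)/\theta(h_0)<1$ and
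\[
h_k\le\gamma^{2^k-1}h_0,\qquad a_*>0,\qquad \frac{s_{k+1}}{s_k^2}\to\frac L{2a_*}.
\]
\end{corollary}
\begin{proof}
Suppose $0<h_k\le h_0$. Proposition~\ref{pr:scalar} gives $h_{k+1}=h_kq(h_k)/\theta(h_k)\in(0,h_k]$. It also gives $s_{k+1}\le s_k/2$, so $t_k+2s_k$ does not increase.

Since $q(h)/(h\theta(h))$ is increasing, $h_{k+1}\le\gamma h_k^2/h_0$, which yields the bound on $h_k$. If $\mu>0$ or $2bL<1$, then $q(h_0)<h_0\le\theta(h_0)$, so $\gamma<1$ and $\sum h_k<\infty$. As $\theta(h)>0$ and $0\le1-\theta(h)\le(1+2\mu)h$, the product $a_*=\prod\theta(h_k)$ is positive. Finally, $s_{k+1}/s_k^2=(q(h_k)/h_k)(L/a_k)$, and $q(h)/h\to1/2$ as $h\to0$.
\end{proof}

\subsection{Relationship between the majorizing sequence and the linearized inclusions}\label{sec:rel}
The following notion replaces Robinson's condition at the iterates. We say that a pair $(x,d)\in\Omega\times\X$ \emph{has reserve} $a>0$ if $F(x)+F'(x)d\in C$ and
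\begin{equation}\label{eq:res}
\lambda[F(x)+F'(x)d]-r\|\lambda F'(x)\|\le-ar\qquad\mbox{for all }\lambda\in\Lambda\mbox{ and }r\ge0\mbox{ with }\mu r\le\|d\| .
\end{equation}
In words, changing the step by at most $r$ produces a margin $ar$ in each linearized constraint. When $\mu>0$ this is required only for small $r$, so $\lambda F'(x)$ may vanish if the constraint $\lambda$ is slack enough. By the definition of $\Lambda$,
\begin{equation}\label{eq:start}
(\tx,d)\mbox{ has reserve }1\mbox{ whenever }F(\tx)+F'(\tx)d\in C .
\end{equation}

\begin{lemma}\label{lem:key}
Let $(x,d)$ have reserve $a$, and put $\sigma:=\|d\|$ and $y:=x+d$. Suppose that $\sigma>0$, that $\|x-\tx\|+2\sigma\le2b$, and that $L\sigma\le ha$ for some $h\in(0,h_0]$.
\begin{itemize}
\item[i)] For all $\lambda\in\Lambda$ and all $r\ge0$ with $\mu r\le\sigma$,
\begin{equation}\label{eq:key}
\lambda F(y)-r\|\lambda F'(y)\|\le-ar+\frac L2\left(\sigma^2+2\sigma r+\mu^2r^2\right).
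\end{equation}
\item[ii)] If $F(y)+F'(y)d'\in C$ and $\|d'\|\le\tau\sigma$ with $0\le\tau\le1$, then $(y,d')$ has reserve
\[
a':=a\,\frac{1-(1+\mu)h}{1+\mu\tau}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For every $u\in\X$,
\[
F(y)+F'(y)u=[F(x)+F'(x)d]+F'(x)u+\big(E(x,y)+[F'(y)-F'(x)]u\big).
\]
Let $\|u\|\le r$. Applying $\lambda$ and using \eqref{eq:dual} and \eqref{eq:3p}, we get
\[
\lambda F(y)-r\|\lambda F'(y)\|\le\lambda[F(x)+F'(x)d]+\lambda F'(x)u+\frac L2\left(\sigma^2+2\sigma r+\mu^2r^2\right).
\]
The infimum of $\lambda F'(x)u$ over $\|u\|\le r$ is $-r\|\lambda F'(x)\|$. So \eqref{eq:res} gives item i).

For item ii), fix $\lambda\in\Lambda$ and consider the affine function
\[
\varphi(r):=\lambda[F(y)+F'(y)d']-r\|\lambda F'(y)\| ,
\]
which satisfies $\varphi(0)\le0$. If $\mu=0$, divide \eqref{eq:key} by $r$ and let $r\to\infty$. This gives $\|\lambda F'(y)\|\ge a-L\sigma\ge a'$, and hence $\varphi(r)\le-a'r$ for all $r\ge0$.

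If $\mu>0$, put $\rho:=\sigma/\mu$. At $r=\rho$ the right-hand side of \eqref{eq:key} equals $-\rho[a-(1+\mu)L\sigma]$. Since $\rho(1+\mu\tau)=\rho+\tau\sigma\ge\rho+\|d'\|$,
\[
\varphi\big(\rho(1+\mu\tau)\big)\le\lambda F(y)-\rho\|\lambda F'(y)\|\le-\rho a[1-(1+\mu)h]=-a'\rho(1+\mu\tau).
\]
As $\varphi$ is affine, $\varphi(r)\le-a'r$ on $[0,\rho(1+\mu\tau)]$. This interval contains every $r\ge0$ with $\mu r\le\|d'\|$, because $\|d'\|\le\sigma$.
\end{proof}

\subsection{Convergence}\label{sec:conv}
\begin{proof}[Proof of Theorem~\ref{th:gen}]
The assertions about the scalar sequences are in Corollary~\ref{cor:seq}.

\emph{Item i).} In a reflexive space every nonempty closed convex set has an element of least norm. So a Newton step exists whenever the linearized inclusion is feasible. We prove by induction that, until the sequence terminates, a step $d_k$ exists and every choice of it satisfies
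\begin{equation}\label{eq:ind}
\|x_k-\tx\|\le t_k,\qquad\|d_k\|\le s_k,\qquad(x_k,d_k)\mbox{ has reserve }a_k .
\end{equation}
For $k=0$ this follows from {\bf H1} and \eqref{eq:start}.

Assume \eqref{eq:ind} with $\sigma:=\|d_k\|>0$. Then $\|x_k-\tx\|+2\sigma\le t_k+2s_k\le2b$, and $h:=L\sigma/a_k\le h_k\le h_0$. Take $r=q(h)\sigma$ in \eqref{eq:key}, which is allowed since $\mu q(h)\le\mu h<1$. By \eqref{eq:root}, the right-hand side is
\[
a_k\sigma\left[-q(h)+\frac h2\left(1+2q(h)+\mu^2q(h)^2\right)\right]=0 .
\]
By Lemma~\ref{lem:sep}, the linearized inclusion at $x_{k+1}$ has a solution of norm at most $q(h)\sigma$. Thus $d_{k+1}$ exists. Since $q(h)/h$ is increasing,
\[
\|d_{k+1}\|\le q(h)\sigma\le\frac{q(h_k)}{h_k}\,\frac{L\sigma}{a_k}\,\sigma=\frac{s_{k+1}}{s_k^2}\,\sigma^2\le q(h_k)\sigma\le s_{k+1}.
\]
Lemma~\ref{lem:key}~ii), applied with $h_k$ in place of $h$ and with $\tau=q(h_k)$, shows that $(x_{k+1},d_{k+1})$ has reserve $a_{k+1}$. Also $\|x_{k+1}-\tx\|\le t_{k+1}$. This completes the induction and proves the first two estimates in \eqref{eq:est}, which are trivial after termination.

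It follows that $\{x_k\}$ converges to some $x_*\in B[\tx,t_*]\subseteq\Omega$, with $\|x_*-x_k\|\le t_*-t_k$. Letting $k\to\infty$ in $F(x_k)+F'(x_k)d_k\in C$ gives $F(x_*)\in C$.

Now let $\mu>0$ or $2bL<1$, and suppose that no $d_k$ vanishes. Then $\|d_{k+1}\|/\|d_k\|\le q(h_k)\to0$, and so $\|x_*-x_k\|/\|d_k\|\to1$. Hence \eqref{eq:quad} follows from \eqref{eq:est} and Corollary~\ref{cor:seq}.

\emph{Item ii).} Put $h:=h_0$. We construct points $x_k$ and steps $d_k$, not necessarily of least norm, with $x_{k+1}=x_k+d_k$ and
\[
\|x_k-\tx\|+2bh^k\le2b,\qquad\|d_k\|\le bh^k,\qquad(x_k,d_k)\mbox{ has reserve }h^k .
\]
For $x_0=\tx$ such a step exists because $p(F(\tx))<b$. If $d_k=0$, then $x_k$ is a solution. Otherwise Lemma~\ref{lem:key} applies with $a=h^k$ and $\sigma=\|d_k\|$. At $r=h\sigma$ the right-hand side of \eqref{eq:key} is at most
\[
-\tfrac12a\sigma h\,(1-2h-\mu^2h^2),
\]
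which is negative by Proposition~\ref{pr:scalar}, since $\mu>0$. Lemma~\ref{lem:sep}, now with $\varepsilon>0$, gives a feasible step $d_{k+1}$ with $\|d_{k+1}\|\le h\sigma$. By Lemma~\ref{lem:key}~ii) with $\tau=h$ and by \eqref{eq:chain}, the new pair has reserve $h^{k+1}$. The bound on $\|x_{k+1}-\tx\|$ follows from $h\le1/2$. As in item i), $\{x_k\}$ converges to a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Put $L:=L_+$ and $\mu:=\sqrt{1+L_-/L_+}\ge1$. Then \eqref{eq:crit1} is \eqref{eq:crit}. If $(\mu+3)bL\le1$, then $\mu(bL)^2\le bL$, and \eqref{eq:crit} follows.

It remains to check the three-point condition. Let $x,y,u$ be as in that condition. Then $\|u\|\le\|y-x\|$, so $z:=y+u$ lies in $B[\tx,2b]$. We have
\begin{equation}\label{eq:ident}
E(x,y)+[F'(y)-F'(x)]u=E(x,z)-E(y,z).
\end{equation}
By {\bf H2}, {\bf H3} and sublinearity, the value of $p$ at this vector is at most
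\[
\frac{L_+}2\left(\|y-x\|+\|u\|\right)^2+\frac{L_-}2\|u\|^2,
\]
which is the right-hand side of \eqref{eq:3p}. Theorem~\ref{th:gen} now applies.
\end{proof}

\section{Special cases}\label{sec:special}
\subsection{Lipschitz derivatives and concave perturbations}
Suppose that the Lipschitz condition in \eqref{eq:old} holds on $B[\tx,2b]$. Then
\[
p([F'(y)-F'(x)]u)\le\ell\|y-x\|\,\|u\|\qquad\mbox{for all }u\in\X .
\]
Since $p$ is continuous and sublinear, integration gives $p(\pm E(x,y))\le\ell\|y-x\|^2/2$. So the three-point condition holds with constants $(\ell,0)$, and \eqref{eq:crit} becomes $2b\ell\le1$.

For $\mu=0$, the recursion \eqref{eq:seq} reads
\begin{equation}\label{eq:kant}
a_{k+1}=a_k-Ls_k,\qquad a_{k+1}s_{k+1}=Ls_k^2/2 .
\end{equation}
Hence $a_k=-f'(t_k)$ and $a_ks_k=f(t_k)$ for $f(t)=Lt^2/2-t+b$, and $\{t_k\}$ is the Newton sequence of $f$. Theorem~\ref{th:gen} therefore returns the criterion and the estimates of \cite{Fer} for Lipschitz derivatives. The next result deforms that case continuously.

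\begin{corollary}\label{cor:conc}
Let $\X$ be reflexive and assume {\bf H1}. Suppose that $F=G+N$, where
\[
\|T_{\tx}^{-1}[G'(y)-G'(x)]\|\le L\|y-x\|\qquad\mbox{on }B[\tx,2b],
\]
and $N:\X\to\Y$ is continuously differentiable, with linearization error $E_N$ satisfying
\[
E_N(x,y)\in C,\qquad p(-E_N(x,y))\le\frac K2\|y-x\|^2,\qquad x,y\in\X .
\]
If $2bL+b\sqrt{LK}\,(1+bL)\le1$, then the conclusions of Theorem~\ref{th:gen}~i) hold with $\mu=\sqrt{K/L}$.
\end{corollary}
\begin{proof}
As above, $G$ contributes at most $L\|y-x\|^2/2+L\|y-x\|\,\|u\|$ to the left-hand side of \eqref{eq:3p}. By \eqref{eq:ident} applied to $N$, the contribution of $N$ is at most $K\|u\|^2/2$.
\end{proof}

\begin{example}
In the Euclidean plane, with $x=(\xi,v)$ and $\tx=0$, we seek a point of a curve $g=0$ outside the open disc of radius $\varepsilon$ centered at $(0,-\varepsilon)$. Suppose that $g(0)=b$, that $\nabla g(0)=(-1,0)$, and that $\nabla g$ is $1$-Lipschitz. Take
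\[
F(x)=\left(g(x),\ -v-\frac{\|x\|^2}{2\varepsilon}\right),\qquad C=\{0\}\times(-\infty,0].
\]
Here $p(w)=\|(w_1,(w_2)_+)\|$, and Corollary~\ref{cor:conc} applies with $L=1$ and $K=1/\varepsilon$. For small $\varepsilon$ it allows $b$ up to about $\sqrt\varepsilon$, whereas \eqref{eq:old} requires $b\le\varepsilon/2$.
\end{example}

\begin{example}\label{ex:rob}
In the Euclidean plane, let $C=\R^2_-$, $\tx=0$, $b=1/10$ and
\[
F(\xi,v)=\left(b-\xi+\frac{\xi^2}2,\ -b+(\xi-v)-\frac{(\xi-v)^2}{2b}\right).
\]
The first Newton step is $(b,0)$, and $p(w)\le\|((w_1)_+,(w_1)_++(w_2)_+)\|$. So {\bf H1}--{\bf H3} hold with $L_+=\sqrt2$ and $L_-=20$. The left-hand side of \eqref{eq:crit1} is less than $0.92$, so Theorem~\ref{th:one} applies. However, the gradient of the second component vanishes at $x_1=(b,0)$, and Robinson's condition fails there.
\end{example}

\subsection{A single inequality}
The breakdown in Theorem~\ref{th:opt}~i) uses two inequalities. The following simple observation shows that one is not enough.

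\begin{proposition}
Let $\X$ be reflexive, $\Y=\R$ and $C=(-\infty,0]$. If {\bf H1} and {\bf H2} hold and $2bL_+\le1$, then Newton's method is well defined and all its sequences converge to solutions.
\end{proposition}
\begin{proof}
Scale $F$ so that $\|F'(\tx)\|=1$; then $p(w)=w_+$. Use the sequences \eqref{eq:seq} with $L=L_+$ and $\mu=0$. Suppose that
\[
\|x_k-\tx\|\le t_k,\qquad\|F'(x_k)\|\ge a_k,\qquad F(x_k)\le a_ks_k,
\]
as is the case for $k=0$. If $F(x_k)\le0$, the sequence terminates. Otherwise $\|d_k\|\le s_k$ and $F'(x_k)d_k=-F(x_k)=-\|F'(x_k)\|\,\|d_k\|$. By {\bf H2},
\begin{gather*}
F(x_{k+1})=E(x_k,x_{k+1})\le L_+s_k^2/2,\\
[F'(x_{k+1})-F'(x_k)]d_k=E(x_k,x_{k+1})+E(x_{k+1},x_k)\le L_+\|d_k\|^2 .
\end{gather*}
The second line gives $\|F'(x_{k+1})\|\ge a_k-L_+s_k$. By \eqref{eq:kant}, the three inequalities hold for $k+1$. Convergence follows as in Theorem~\ref{th:gen}.
\end{proof}

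\section{Optimality}\label{sec:opt}
In all the counterexamples $\tx=0$, the function $F$ is defined on the whole space, and the bounds in {\bf H2} and {\bf H3} hold globally. A counterexample for one value of $b$ therefore serves for all larger values.

\subsection{Breakdown of Newton's method}
\begin{proof}[Proof of Theorem~\ref{th:opt}~i)]
Let $\X=\Y=\R^2$ be Euclidean, $C=\R^2_-$ and $x=(\xi,v)$. For an angle $\phi$ to be chosen, put
\[
F_1(x)=b-\xi,\qquad F_2(x)=-v+\frac12\|x\|^2-\frac{1+\kappa}2(\xi\sin\phi-v\cos\phi)^2 .
\]
Then $F'(0)=-I$ and $p(w)=\|w_+\|$. The Hessian of $F_2$ has eigenvalues $1$ and $-\kappa$, so {\bf H1}--{\bf H3} hold. The first iterate is $x_1=(b,0)$, and
\[
\partial_vF_2(x_1)=-1+(1+\kappa)b\sin\phi\cos\phi .
\]
This equals $-1$ at $\phi=0$. It equals $b\sqrt\kappa-1>0$ at the acute angle $\phi_0$ with $\sin^2\phi_0=1/(1+\kappa)$. Choose $\phi\in(0,\phi_0)$ at which it vanishes. Then $c:=1-(1+\kappa)\sin^2\phi$ is positive, and the linearized system at $x_1$ is
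\[
-d_\xi\le0,\qquad cb^2/2+cb\,d_\xi\le0 .
\]
It has no solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}~ii)]
The two bounds follow from item i) and Theorem~\ref{th:one}. For the asymptotic formula it suffices to show that, for each $\eta\in(0,2)$ and all large $m:=\sqrt\kappa$, the method can break down with
\[
b:=\frac1{m+1+\eta}.
\]
We construct three inequalities in $\R^3$ for which the third step does not exist.

\emph{Parameters.} Fix $c\in(0,1)$ so close to $1$ that $\nu:=(1+c)/2$ satisfies $\eta<\nu(1+\nu)$. Put
\[
\sigma:=1-mcb=b\,[m(1-c)+1+\eta]>b,\qquad s:=\frac{b^2(1-c^2)}{2\sigma}.
\]
Then $ms/b\to\nu$ as $m\to\infty$. Let $\alpha\in(0,\eta b)$ solve
\begin{equation}\label{eq:alpha}
\frac{b^2}2-\frac{(1-b-\alpha)^2}{2m^2}+\alpha s=0 .
\end{equation}
Such a root exists: since $1-b=b(m+\eta)$, the left-hand side is negative at $\alpha=0$ and positive at $\alpha=\eta b$. In terms of $\beta:=\alpha/b\in(0,\eta)$, equation \eqref{eq:alpha} reads
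\[
2(\eta-\beta)+\frac{(\eta-\beta)^2}m=2\beta\,\frac{ms}b .
\]
So $\beta\to\eta/(1+\nu)<\nu$. Put $w_1:=1-b-\alpha$, $w_2:=\alpha+s$ and $\omega:=1-2b+2s$. For large $m$,
\begin{equation}\label{eq:large}
0<w_1<m^2b,\qquad 0<w_2<ms\le m^2s,\qquad\omega>0 .
\end{equation}
Let $\psi:\R\to\R$ be the convex $C^1$ function with piecewise linear derivative that vanishes on $(-\infty,0]$ and has $\psi''=m^2$ on the two disjoint intervals
\[
(b-w_1/m^2,\ b)\qquad\mbox{and}\qquad(b+s-w_2/m^2,\ b+s),
\]
and $\psi''=0$ almost everywhere else. Then
\begin{align*}
\psi(b)&=\frac{w_1^2}{2m^2},&\psi'(b)&=w_1,\\
\psi(b+s)&=\psi(b)+w_1s+\frac{w_2^2}{2m^2},&\psi'(b+s)&=w_1+w_2=1-b+s .
\end{align*}

\emph{The problem.} Give $\X=\R^3$ the norm $\|x\|=|\xi|+|\zeta|+|v|$, where $x=(\xi,\zeta,v)$. Let $C=\R^3_-$, write $y:=v-\zeta$, and define
\begin{align*}
F_1(x)&=b-\xi-v,\\
F_2(x)&=-v-\sigma\zeta+\tfrac12\xi^2-\tfrac12(c\xi-mv)^2,\\
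F_3(x)&=\omega(\xi-b)-y+\tfrac12(\xi+y)^2-\psi(\xi-y).
\end{align*}
Since $\partial_vF_i(0)=-1$ for each $i$, Robinson's condition holds at $0$ and $p(w)\le\max_i(w_i)_+$. As $F(0)=(b,0,-\omega b)$, we have {\bf H1}. Each of the linear forms $\xi$, $\xi+y$ and $\xi-y$ has norm $1$, and $c\xi-mv$ has norm $m$. So along any line with unit speed, each $F_i$ has a Lipschitz derivative, and its second derivative lies in $[-m^2,1]$ almost everywhere. This gives {\bf H2} and {\bf H3}.

\emph{First step.} The vector $d_0=(b,0,0)$ satisfies all three linearized inequalities at $0$ with equality. The first inequality forces $\|d\|\ge b$. So $d_0$ is a Newton step, and $x_1=(b,0,0)$.

\emph{Second step.} Using \eqref{eq:alpha}, we find
\[
F(x_1)=(0,\ \sigma s,\ -\alpha s),\qquad\partial_\zeta F(x_1)=(0,\ -\sigma,\ \alpha),\qquad\nabla F_2(x_1)=\big(b(1-c^2),\ -\sigma,\ -\sigma\big).
\]
So $d_1=(0,s,0)$ satisfies the linearized inequalities at $x_1$. The dual norm of $\nabla F_2(x_1)$ is $\sigma$, so the second inequality forces $\|d\|\ge s$. Thus $d_1$ is a Newton step, and $x_2=(b,s,0)$.

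\emph{Third step.} At $x_2$ we have $\xi+y=b-s$ and $\xi-y=b+s$. Regarding $F_3$ as a function of $(\xi,y)$,
\[
\partial_\xi F_3=\omega+(b-s)-(1-b+s)=0,\qquad\partial_yF_3=-1+(b-s)+(1-b+s)=0 .
\]
On the other hand, by \eqref{eq:alpha} and \eqref{eq:large},
\[
F_3(x_2)=s+\frac{(b-s)^2}2-\psi(b+s)=\frac{s^2}2-\frac{w_2^2}{2m^2}>0 .
\]
Hence the linearized system at $x_2$ has no solution.
\end{proof}

\begin{remark}
The breakdown does not depend on a bad choice among minimizers. If $|v|$ is replaced by $(1+\varepsilon)|v|$ in the norm, then $d_0$ and $d_1$ become the unique Newton steps. The constants $b$, $L_+$ and $L_-$ grow by a factor of at most $1+\varepsilon$.
\end{remark}

\subsection{Existence of solutions}
The two counterexamples below belong to the tradition of fixed-point-free maps of balls \cite{Kak43,LS85}. The difficulty specific to our setting is to keep the bound {\bf H2}.

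\begin{proof}[Proof of Theorem~\ref{th:solv}~i)]
For $x\in B[\tx,2b]$, let
\[
\Phi(x):=\{z\in B[\tx,2b] : F(\tx)+E(\tx,x)+F'(\tx)(z-\tx)\in C\}.
\]
We have $p(F(\tx)+E(\tx,x))\le b+2b^2\le2b$, and the infimum defining $p$ is attained. So $\Phi(x)$ is nonempty. The map $\Phi$ has convex values and closed graph. By Kakutani's theorem \cite{Kak41}, some $x$ satisfies $x\in\Phi(x)$, and this says that $F(x)\in C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:solv}~ii)]
Put $m:=\sqrt\kappa-1$, so that $mb>1$, and let
\[
\phi(s,t):=\tfrac12(s_+)^2-\tfrac12\big((s-mt)_+\big)^2=\int_0^{mt}(s-\tau)_+\,d\tau .
\]
For $x=(\xi_0,\xi_1,\ldots)\in c_0$, define
\[
F_0(x)=b-\xi_0,\qquad F_1(x)=b-\xi_1,\qquad F_{i+1}(x)=-\xi_{i+1}+\phi(\xi_0,\xi_i)\quad(i\ge1).
\]
Since $\phi(s,0)=0$, the function $F$ takes values in $c_0$. Since $\nabla\phi$ is Lipschitz, $F$ is continuously differentiable. We have $F'(0)=-I$, so $p(w)=\|w_+\|_\infty$ and {\bf H1} holds. Along a direction of maximum norm $1$, the second derivative of $\phi$ lies in $[-(1+m)^2,1]$ almost everywhere. This gives {\bf H2} and {\bf H3}.

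As $\partial_t\phi(b,0)=mb>1$, there is $\varepsilon\in(0,b]$ with $\phi(b,\varepsilon)\ge\varepsilon$. For $t\ge0$, the function $\phi$ is nondecreasing in each variable. If $F(x)\le0$, then $\xi_0\ge b$ and $\xi_1\ge\varepsilon$. By induction, $\xi_{i+1}\ge\phi(\xi_0,\xi_i)\ge\varepsilon$ for all $i\ge1$. This is impossible in $c_0$.
\end{proof}

For the last item, let $S$ be the unit sphere of $\ell^2$, with coordinates indexed by $\mathbb N_0=\{0,1,\ldots\}$ and standard basis $e_0,e_1,\ldots$. We embed the $m$-th tensor power of $\ell^2$ into $\ell^2$ so that $z^{\otimes m}$ is nearly orthogonal to $z$ for every $z\in S$.

\begin{lemma}\label{lem:tensor}
Let $m\ge1$ and $\delta:=2/\sqrt{m+2}$. There is a map $u:S\to S$ such that, for all $z,z'\in S$,
\[
\langle u(z),e_0\rangle=0,\qquad\langle u(z),u(z')\rangle=\langle z,z'\rangle^m,\qquad|\langle u(z),z\rangle|\le\delta .
\]
\end{lemma}
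\begin{proof}
Choose an injection $\iota:\mathbb N_0^m\to\mathbb N_0$ with $\iota(i_1,\ldots,i_m)>\max_ji_j$. For instance, take $\prod_j\pi_j^{\,i_j+1}$ with distinct primes $\pi_j$. Let $u(z)$ have coordinate $z_{i_1}\cdots z_{i_m}$ at the index $\iota(i_1,\ldots,i_m)$, and $0$ at all other indices. The first two properties are immediate.

Fix $z$ and write $u=u(z)$. Put $P_n:=\sum_{i<n}z_i^2$ and $U_n:=\sum_{i\le n}u_i^2$. By the choice of $\iota$, we have $U_n\le P_n^m$. Both sequences are nondecreasing with values in $[0,1]$. Summing over the indices $n$ with $u_n\ne0$,
\[
\sum\frac{u_n^2}{\sqrt{U_n}}=\sum\frac{U_n-U_{n-1}}{\sqrt{U_n}}\le\int_0^1\frac{dt}{\sqrt t}=2,
\]
\[
\sum z_n^2\sqrt{U_n}\le\sum(P_{n+1}-P_n)P_n^{m/2}\le\int_0^1t^{m/2}\,dt=\frac2{m+2}.
\]
The Cauchy--Schwarz inequality gives $|\langle u,z\rangle|^2\le4/(m+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:solv}~iii)]
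Take $u$ and $\delta$ from Lemma~\ref{lem:tensor}, so that $b=3\delta$. Let $\Y$ be the space of bounded functions on $S$ with the supremum norm, and let $C$ be the cone of nonpositive functions. For $x\in\ell^2$ and $z\in S$, define
\begin{align*}
Q(x)(z)&:=\frac12\|x\|^2-\frac m4\left(\|x\|^2-\langle x,z\rangle^2\right),\\
F(x)(z)&:=3\delta^2-\delta\langle e_0,x\rangle-\langle u(z),x\rangle+Q(x)(z).
\end{align*}
Then $F:\ell^2\to\Y$ is a continuous quadratic polynomial, and $E(x,y)=Q(y-x)$.

The function $F'(0)e_0$ is the constant $-\delta$. So Robinson's condition holds at $0$, and $p(w)\le\|w_+\|_\infty/\delta$. In particular $p(F(0))\le3\delta=b$, which is {\bf H1}. Since $m\le4/\delta^2$,
\[
p(-Q(x))\le\frac m{4\delta}\|x\|^2\le\frac{\|x\|^2}{\delta^3}=\frac12\cdot\frac{54}{b^3}\|x\|^2,
\]
which is {\bf H3}.

To prove {\bf H2}, write $x=rz'$ with $r\ge0$ and $z'\in S$. Since $m$ is even, Bernoulli's inequality gives $1+\frac m2(t^2-1)\le t^m$ for all real $t$. Hence, for every $z\in S$,
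\[
Q(x)(z)=\frac{r^2}2\left[1+\frac m2\left(\langle z,z'\rangle^2-1\right)\right]\le\frac{r^2}2\langle z,z'\rangle^m=\frac{r^2}2\langle u(z),u(z')\rangle .
\]
The vector $d:=\frac12r^2u(z')$ is orthogonal to $e_0$, so this says that $Q(x)+F'(0)d\in C$. Thus $p(Q(x))\le\|x\|^2/2$.

Finally, write an arbitrary $x\in\ell^2$ as $x=rz$ with $r\ge0$ and $z\in S$. By Lemma~\ref{lem:tensor},
\[
F(x)(z)\ge3\delta^2-2\delta r+\frac{r^2}2=\delta^2+\frac{(r-2\delta)^2}2>0 .
\]
Therefore $F(x)\notin C$.
\end{proof}

\section{Final remarks}\label{sec:fr}
Two quantitative questions remain open. First, Theorem~\ref{th:opt} determines $H(\kappa)$ only asymptotically. We do not know its value for a fixed $\kappa>0$, nor whether the constant $3$ can be lowered in Hilbert spaces.

Second, in Hilbert spaces Theorem~\ref{th:one} and Theorem~\ref{th:opt}~i) show that the threshold for Newton's method is asymptotic to $\kappa^{-1/2}$. For the existence of a solution in those spaces, our results only place the threshold between constant multiples of $\kappa^{-1/2}$ and $\kappa^{-1/3}$. It would be interesting to know the true exponent.

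We have worked with quadratic majorants and with the starting point $\tx$. One-sided versions of the general majorant condition and of the robustness theorem of \cite{Fer} are not treated here.

\end{document}
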